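# The Exact Variance Bound for Adaptive Gradient Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive gradient quantization fits the levels of an unbiased quantizer to the distribution of the gradients. The variance bound of Faghri et al. (2020) and its later refinements treat one sequence of levels at a time, so they cannot fall below the worst-case variance of the best fixed levels. We determine the best variance bound for adaptive levels. Under $L^\infty$ normalization, in every dimension $d$ and for every number $s$ of interior levels, it is the root of a scalar equation involving the exit time of a random walk. An explicit one-parameter family of levels attains it, and we construct a gradient distribution on which no levels do better. For every other $L^q$ normalization, we determine the best bound up to a factor $1+o(1)$ as $d\to\infty$, uniformly in $s$. Under $L^\infty$ normalization our bound beats every fixed sequence of levels as soon as $s\ge2$. For every $q$, the largest gain is of order $\sqrt{\log d}$, and we find its leading constant.

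## 1 Introduction

Data-parallel stochastic gradient descent (SGD) spends much of its time exchanging gradients. A standard remedy is to divide each gradient by its norm and round every coordinate, without bias, to one of a few levels. The variance added by this rounding enters the convergence rate directly.

Faghri et al. [1] proposed to choose the levels that minimize the expected variance under the current gradient distribution. Their main guarantee [1, Theorem 2] has the form

$$\mathbb E\|Q_{\boldsymbol\ell}(\mathbf v)-\mathbf v\|_2^2\le\epsilon_Q\|\mathbf v\|_2^2,$$

where $\epsilon_Q$ depends on the levels $\boldsymbol\ell$. This holds for all $\mathbf v$ and makes no use of the way the levels were chosen. However much $\epsilon_Q$ is sharpened, it is at least the worst-case variance of the best nonadaptive levels. The same is true of its average over training.

In this paper, we find the smallest constant that adaptive levels can guarantee for every gradient distribution.

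### 1.1 Summary of contributions

- We solve the scalar minimax problem behind adaptive quantization, giving optimal levels and a least favourable distribution (Theorem 1).
- We obtain the best variance bound for adaptive levels (Theorem 2). It is exact for $q=\infty$. For every other $q$, it is within a universal constant in all dimensions and asymptotically exact.
- We determine how far this bound lies below that of the best fixed levels (Theorem 3). The ratio tends to $3/2$ when $s\gg\log d$, and its maximum over $s$ is asymptotic to $\sqrt{\log_2 D}/(2e)$, where $D=d^{1/\min\{q,2\}}$.
- We show that SGD can use the optimal constant without estimating any distribution (Theorem 4).

### 1.2 Related work

Alistarh et al. [2] analysed uniform levels. Ramezani-Kebrya et al. [3] analysed exponential levels and gave programming bounds for arbitrary levels under $L^2$ normalization. The bound of [1] was refined in [4, Theorem 1] to

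$$\epsilon_Q=\frac{(\bar\ell-1)^2}{4\bar\ell}+\begin{cases}(\ell_1D)^2/4,&\ell_1D\le2,\\ \ell_1D-1,&\ell_1D>2,\end{cases}\qquad \bar\ell=\max_{1\le j\le s}\frac{\ell_{j+1}}{\ell_j}.\tag{1}$$

Nguyen et al. [5] extended this to layer-wise quantization.

Cai, Huang and You [6] gave a worst-case analysis of mean-preserving rounding to a fixed alphabet, using levels equally spaced on the inverse hyperbolic sine scale. The fixed-level scalar benchmark in Section 3.2 is this construction on $[0,1]$, and we claim no novelty for it. An inverse hyperbolic sine compander appears earlier in a minimax problem of Adler, Tang and Polyanskiy [7].

ZipML [8] and QUIVER [9] compute optimal levels for a given vector. In probability, optimal unbiased rounding is called dual quantization. Pagès and Wilbertz [10] used random grids to bound its error under a higher-moment condition. Jourdain and Pagès [11] proved uniqueness of the optimal grid for log-concave densities.

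Our proofs borrow three ideas. Averaging over a one-parameter family of inscribed polygons is due to Sas [12]. Shifting a grid at random on a companded scale is a form of dithering; see Akyol and Rose [13]. The principle that an ordered family of stationary configurations consists of minimizers is classical in the calculus of variations and in Aubry–Mather theory [14]. The monotonicity behind it is the quadrangle inequality used in [9]. Our contribution is the optimal family, the matching distribution, and the resulting constants.

Our lower bounds concern the quantizers of [1], whose levels may depend on the gradient distribution but not on the realized gradient. Other compressors, such as those that rotate the vector first [15], can have smaller variance.

## 2 Preliminaries: quantized data-parallel SGD

Fix $d\ge2$, $s\ge1$ and $q\in[1,\infty]$, and put $D=d^{1/\min\{q,2\}}$. Let $\mathcal L$ be the set of sequences $0=\ell_0\le\ell_1\le\dots\le\ell_{s+1}=1$.

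For $\mathbf v\ne0$, let $r_i=|v_i|/\|\mathbf v\|_q$. The quantizer $Q_{\boldsymbol\ell}$ rounds each $r_i$ independently and without bias to one of its two neighbouring levels, and then restores the sign and the norm. We set $Q_{\boldsymbol\ell}(0)=0$. Thus $\mathbb E\,Q_{\boldsymbol\ell}(\mathbf v)=\mathbf v$ and

$$\mathbb E\|Q_{\boldsymbol\ell}(\mathbf v)-\mathbf v\|_2^2=\|\mathbf v\|_q^2\sum_{i=1}^d\sigma_{\boldsymbol\ell}^2(r_i),\qquad \sigma_{\boldsymbol\ell}^2(r)=\max_{0\le j\le s}(\ell_{j+1}-r)(r-\ell_j).$$

The maximum is attained by the cell containing $r$. The function $\sigma_{\boldsymbol\ell}^2(r)$ is jointly continuous, is at most $1/4$, and vanishes at $r=0$ and $r=1$. Also, $r^2+\sigma^2_{\boldsymbol\ell}(r)$ is convex in $r$.

In data-parallel SGD, each of $M$ processors broadcasts a quantized stochastic gradient, and all take a projected step along the average.

For a probability distribution $\pi$ on $\mathcal L$, define

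$$V_\pi(r)=\mathbb E_{\boldsymbol\ell\sim\pi}\,\sigma^2_{\boldsymbol\ell}(r),\qquad \epsilon_q(\pi)=\max_{\mathbf r\ge0,\ \|\mathbf r\|_q=1}\frac{\sum_iV_\pi(r_i)}{\|\mathbf r\|_2^2}.$$

We identify $\boldsymbol\ell$ with the point mass at $\boldsymbol\ell$. The best variance bounds for fixed and for adaptive levels are

$$\epsilon^{\rm fix}=\min_{\boldsymbol\ell\in\mathcal L}\epsilon_q(\boldsymbol\ell),\qquad \epsilon^{\rm ad}=\sup_{\text{law of }\mathbf v}\ \min_{\boldsymbol\ell\in\mathcal L}\frac{\mathbb E\|Q_{\boldsymbol\ell}(\mathbf v)-\mathbf v\|_2^2}{\mathbb E\|\mathbf v\|_2^2}.$$

The supremum is over laws with $0<\mathbb E\|\mathbf v\|_2^2<\infty$. The inner minimum is the expected variance minimization problem of [1, Section 3.4].

Reweight the law of $\mathbf v$ by $\|\mathbf v\|_2^2$. The last ratio becomes the mean of $\sum_i\sigma^2_{\boldsymbol\ell}(r_i)/\|\mathbf r\|_2^2$ under a law of $\mathbf r$, and every law of $\mathbf r$ arises in this way. A zero-sum game with a continuous payoff on two compact metric spaces has a saddle point in mixed strategies [16]. Hence

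$$\epsilon^{\rm ad}=\min_\pi\epsilon_q(\pi).\tag{2}$$

## 3 Minimax adaptive quantization

We first consider one coordinate. For $\gamma>0$, let

$$e_\gamma(\pi)=\max_{0\le r\le1}\frac{V_\pi(r)}{\gamma^{-2}+r^2}.$$

### 3.1 Levels from a random walk

Let $S_n$ be a random walk with $S_0=0$ and independent steps uniform on $[-1,1]$. For $t\in\mathbb R$, let $\tau_t=\min\{n\ge0:t+S_n\notin[0,s]\}$. For $\kappa>1$, define

$$y(t)=\mathbb E\big[\kappa^{-\tau_t}\mathbf 1\{t+S_{\tau_t}>s\}\big],\qquad p_s(\kappa)=y(0).$$

Then $y=0$ on $(-\infty,0)$ and $y=1$ on $(s,\infty)$. Conditioning on the first step gives

$$2\kappa\,y(t)=\int_{t-1}^{t+1}y(w)\,dw\qquad(0\le t\le s).\tag{3}$$

**Definition.** $A_s(\gamma)$ is the unique $\epsilon>0$ such that

$$\frac{\epsilon}{1+\epsilon}=\gamma^2\,p_s(1+\epsilon)^2.\tag{4}$$

The left side increases from $0$ to $1$, and the right side decreases continuously from a positive value to $0$. So the root exists and is unique.

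Take $\kappa=1+A_s(\gamma)$. For $u\in(0,1)$, define $\boldsymbol\ell(u)\in\mathcal L$ by

$$\ell_j(u)=y(j-1+u),\qquad j=0,\dots,s+1.$$

Let $\pi_\gamma$ be the law of $\boldsymbol\ell(U)$ for $U$ uniform on $(0,1)$, and let $J=[y(0),y(s)]$.

**Theorem 1 (Minimax variance of one coordinate).** *Let $\gamma>0$.*

*(a) For every $r\in[0,1]$,*
$$V_{\pi_\gamma}(r)=A_s(\gamma)(\gamma^{-2}+r^2)-\kappa\operatorname{dist}(r,J)^2 .$$

*(b) There is a probability measure $\mu$ on $J$ such that every $\boldsymbol\ell(u)$ is a global minimizer of $\Psi(\boldsymbol\ell)=\int\sigma^2_{\boldsymbol\ell}\,d\mu$, and*
$$\min_{\boldsymbol\ell\in\mathcal L}\Psi(\boldsymbol\ell)=A_s(\gamma)\int(\gamma^{-2}+r^2)\,d\mu(r).$$

*In particular, $\min_\pi e_\gamma(\pi)=A_s(\gamma)$.*

The proof is in Appendix A.

The function $y$ can be computed by iterating (3), which is a contraction. Differentiating (3) also gives the linear system $2\kappa\,\ell_j'(u)=\ell_{j+1}(u)-\ell_{j-1}(u)$. With $\omega=1/(2\kappa)$, its solution yields

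$$p_1=\frac{\omega^2}{2(1-\omega)},\qquad p_2=\frac{2+\omega-2\cos\omega-(1+\omega)\sin\omega}{2-\cos\omega-2\sin\omega}.$$

### 3.2 The fixed-level benchmark

We recall the calculation for hyperbolic levels (compare [6]). If $a=\sinh(c-h)$ and $b=\sinh(c+h)$ with $h\ge0$, then

$$(1+x^2)\sinh^2h-(b-x)(x-a)=(x\cosh h-\sinh c)^2.\tag{5}$$

The zero of the right side lies in $[a,b]$, because $(b-x)(x-a)\ge0$ there. Apply (5) to each cell with $x=\gamma r$. This gives $e_\gamma(\boldsymbol\ell)=\sinh^2(\Delta/2)$, where $\Delta$ is the largest gap between consecutive values of $\operatorname{arsinh}(\gamma\ell_j)$. Equal gaps are optimal, so

$$\min_{\boldsymbol\ell}e_\gamma(\boldsymbol\ell)=H_s(\gamma):=\sinh^2\frac\theta2,\qquad\theta=\frac{\operatorname{arsinh}\gamma}{s+1}.\tag{6}$$

The minimum is attained by $\ell_j=\sinh(j\theta)/\gamma$.

## 4 Theoretical guarantees

We now state the main result. Proofs are in the appendices. Put

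$$A_s^*(D)=\inf_{\gamma>0}\,(1+D^2/\gamma^2)A_s(\gamma),$$

and define $H_s^*$ from $H_s$ in the same way.

**Theorem 2 (Variance bound).**

*(a) Let $q=\infty$ and $\gamma=\sqrt{d-1}$. For every $\mathbf v\in\mathbb R^d$,*
$$\mathbb E\|Q_{\boldsymbol\ell(U)}(\mathbf v)-\mathbf v\|_2^2\le A_s(\sqrt{d-1})\,\|\mathbf v\|_2^2 .$$
*Hence, for every distribution of $\mathbf v$, some deterministic $\boldsymbol\ell(u)$ satisfies this bound in expectation over $\mathbf v$. There is a distribution for which every $\boldsymbol\ell\in\mathcal L$ satisfies the reverse inequality in expectation. Thus*
$$\epsilon^{\rm ad}=A_s(\sqrt{d-1}).$$

*(b) For every $q$ and $\gamma$, we have $\epsilon_q(\pi_\gamma)\le(1+D^2/\gamma^2)A_s(\gamma)$. Moreover,*
$$\tfrac2{13}A_s^*(D)\le\epsilon^{\rm ad}\le A_s^*(D).$$

*(c) For each fixed $q$, as $d\to\infty$ and uniformly in $s\ge1$,*
$$\epsilon^{\rm ad}=(1+o(1))\cdot\begin{cases}A_s(2d^{1/q}),&1\le q<2,\\ A_s^*(\sqrt d),&q=2,\\ A_s(\sqrt d),&2<q\le\infty.\end{cases}$$

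*The three displayed statements about $\epsilon^{\rm ad}$ also hold for $\epsilon^{\rm fix}$, with $H$ in place of $A$.*

The next proposition gives the size of the bound. Let

$$\Lambda(\rho)=\max_{k\in\{1,2,\dots\}}k\,e^{-(k-1)\rho}\quad(0<\rho<\infty),\qquad\Lambda(\infty)=1 .$$

**Proposition 1 (Size of the bound).** *Let $\gamma\to\infty$, and let $\theta$ be as in (6).*

*(a) If $s$ is fixed, then $A_s(\gamma)\sim\frac12\big(\gamma/(s+1)!\big)^{1/(s+1)}$.*

*(b) If $s\to\infty$ and $\theta/s\to\rho\in(0,\infty]$, then $A_s(\gamma)\sim e^{\theta+1}\Lambda(\rho)/(2s)$.*

*(c) If $\theta/s\to0$, then $A_s(\gamma)\sim\sinh(\theta)/\theta-1$.*

Every sequence with $\gamma\to\infty$ has a subsequence in one of these regimes.

Any bound that holds for a given $\boldsymbol\ell$ and all $\mathbf v$ is at least $\epsilon^{\rm fix}$. This includes [1, Theorem 2], the bounds of [3], and (1), for any choice of levels. The optimal adaptive bound therefore improves on all of them by at least the factor $\Gamma=\epsilon^{\rm fix}/\epsilon^{\rm ad}$.

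**Theorem 3 (Gain over the best fixed levels).**

*(a) Let $q=\infty$ and $d\ge2$. Then $\Gamma=1$ if $s=1$, and $\Gamma>1$ if $s\ge2$.*

*(b) Fix any $q$, let $d\to\infty$, and put $\theta=\operatorname{arsinh}(D)/(s+1)$. Then $\Gamma=\Theta(1+\min\{s,\theta\})$ uniformly in $s$. If $s/\ln d\to\infty$, then $\Gamma\to3/2$. Finally,*
$$\sup_{s\ge1}\Gamma\sim\frac{\sqrt{\log_2D}}{2e},$$
*and this is attained asymptotically when $s\sim\sqrt{\log_2D}$.*

The gain grows slowly and is modest at practical sizes. For $q=\infty$, $d=8192$ and $s=2$, the minimum of (1) over all levels is about $2.03$, while $\epsilon^{\rm fix}\approx0.96$ and $\epsilon^{\rm ad}\approx0.85$.

The variance bound passes to SGD by the standard argument.

**Theorem 4 (Nonsmooth convex optimization).** *Let $f$ be convex on a compact convex set $\Omega$, with minimizer $\mathbf w^*$, and let $\mathbf w_0\in\Omega$ satisfy $\|\mathbf w_0-\mathbf w^*\|_2\le R$. Suppose that $M$ processors draw independent stochastic gradients with second moment at most $B$, whose common mean is a subgradient of norm at most $L$. At each iteration, draw fresh levels from $\pi$ using a shared seed. Put*
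$$\hat B=L^2+(1+\epsilon_q(\pi))B/M .$$
*With step size $R/\sqrt{\hat BT}$,*
$$\mathbb E f\Big(\frac1T\sum_{t=0}^{T-1}\mathbf w_t\Big)-f(\mathbf w^*)\le R\sqrt{\hat B/T}.$$
*Each message consists of the norm and $\lceil d\log_2(2s+3)\rceil$ bits. One can choose $\pi$ with $\epsilon_q(\pi)=\epsilon^{\rm ad}$. For $q=\infty$, such a choice is $\pi_{\sqrt{d-1}}$.*

The family $\boldsymbol\ell(u)$ also provides an initialization for the coordinate descent method ALQ of [1]. Sequential exact updates never increase the expected variance under the distribution being optimized. Started from $\boldsymbol\ell(U)$, ALQ therefore keeps the upper bounds of Theorem 2(a) and (b) for that distribution, in expectation over $U$, even though its objective is nonconvex.

## 5 Conclusions

We have determined the best distribution-free variance bound for adaptive quantization levels. The result is exact under $L^\infty$ normalization and asymptotically exact under every $L^q$ normalization. Adaptation improves on the best fixed levels by a factor that is unbounded in $d$, and this factor is at most of order $\sqrt{\log d}$. For finite $q$ and a given finite $d$, we determine the optimal bound only within a factor $13/2$.

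## References

[1] F. Faghri, I. Tabrizian, I. Markov, D. Alistarh, D. M. Roy, A. Ramezani-Kebrya. Adaptive gradient quantization for data-parallel SGD. NeurIPS, 2020.

[2] D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.

[3] A. Ramezani-Kebrya, F. Faghri, I. Markov, V. Aksenov, D. Alistarh, D. M. Roy. NUQSGD: Provably communication-efficient data-parallel SGD via nonuniform quantization. JMLR, 2021.

[4] A. Ramezani-Kebrya, K. Antonakopoulos, I. Krawczuk, J. Deschenaux, V. Cevher. Distributed extra-gradient with optimal complexity and communication guarantees. ICLR, 2023.

[5] A. D. Nguyen, I. Markov, F. Z. Wu, A. Ramezani-Kebrya, K. Antonakopoulos, D. Alistarh, V. Cevher. Layer-wise quantization for quantized optimistic dual averaging. ICML, 2025.

[6] H. Cai, L. Huang, J. You. Quantized low-rank quantum state tomography: Hyperbolic quantization and Riemannian least-squares recovery. arXiv:2608.27503.

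[7] A. Adler, J. Tang, Y. Polyanskiy. Efficient representation of large-alphabet probability distributions. arXiv:2205.03752.

[8] H. Zhang, J. Li, K. Kara, D. Alistarh, J. Liu, C. Zhang. ZipML: Training linear models with end-to-end low precision, and a little bit of deep learning. ICML, 2017.

[9] R. Ben Basat, Y. Ben-Itzhak, M. Mitzenmacher, S. Vargaftik. Optimal and approximate adaptive stochastic quantization. NeurIPS, 2024.

[10] G. Pagès, B. Wilbertz. Sharp rate for the dual quantization problem. arXiv:1012.3441.

[11] B. Jourdain, G. Pagès. Optimal dual quantizers of 1D log-concave distributions: uniqueness and Lloyd like algorithm. arXiv:2010.10816.

[12] E. Sas. Über eine Extremumeigenschaft der Ellipsen. Compositio Mathematica 6:468–470, 1939.

[13] E. Akyol, K. Rose. On constrained randomized quantization. IEEE Transactions on Signal Processing, 2013.

[14] V. Bangert. Mather sets for twist maps and geodesics on tori. Dynamics Reported 1, 1988.

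[15] A. T. Suresh, F. X. Yu, S. Kumar, H. B. McMahan. Distributed mean estimation with limited communication. ICML, 2017.

[16] I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. Proceedings of the AMS 3:170–174, 1952.

## A Proof of Theorem 1 (minimax variance of one coordinate)

Write $\epsilon=A_s(\gamma)$, $\kappa=1+\epsilon$ and $p=y(0)$. Equation (4) says that $\kappa p^2=\epsilon\gamma^{-2}$.

### A.1 Properties of $y$

With the values outside $[0,s]$ held fixed, (3) is the fixed-point equation of a contraction in the supremum norm. This contraction preserves the class of nondecreasing $[0,1]$-valued functions, so $y$ is nondecreasing. By its definition, $0<y\le1/\kappa$ on $[0,s]$.

By (3), $y$ is Lipschitz on $[0,s]$, with $2\kappa y'(t)=y(t+1)-y(t-1)$ almost everywhere. This difference is positive. Otherwise $y$ would be constant on $[t-1,t+1]$, and (3) would give $\kappa y(t)=y(t)$. Thus $y$ is an increasing bijection from $[0,s]$ onto $J\subset(0,1)$.

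### A.2 The variance identity

Let $W(r)=r^2+V_{\pi_\gamma}(r)$. On a cell $[a,b]$, the function $r^2+\sigma^2_{\boldsymbol\ell}(r)$ is affine with slope $a+b$.

Fix $r\in(0,1)$, and let $y(t)$, with $t\in[0,s]$, be the point of $J$ nearest to $r$. Then $y(w)<r$ for $w<t$, and $y(w)>r$ for $w>t$. Almost surely, $r$ therefore lies in the interior of a cell $[y(w),y(w+1)]$ of $\boldsymbol\ell(U)$, where $w$ is uniform on $(t-1,t)$. By (3),

$$W'(r)=\int_{t-1}^t\big(y(w)+y(w+1)\big)\,dw=2\kappa y(t).$$

The function $\kappa\big(p^2+r^2-\operatorname{dist}(r,J)^2\big)$ has the same derivative, and both functions vanish at $0$. So they are equal. Subtracting $r^2$ proves (a).

### A.3 A least favourable distribution

We will use the fact that the mean of a nondecreasing function over an interval is nondecreasing in both endpoints.

For nondecreasing $F:[0,1]\to[0,1]$, define $\mathcal TF$ to be $0$ on $[0,y(0))$ and $1$ on $(y(s),1]$. At $y(t)\in J$, let it be the mean of $F$ over $[y(t-1),y(t+1)]$. Then $\mathcal TF$ is nondecreasing and $[0,1]$-valued, and $\mathcal T$ preserves the pointwise order.

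The iterates of $\mathcal T$ starting from the zero function increase. By monotone convergence, their limit $F$ is a fixed point. It is nondecreasing, equals $0$ below $J$ and $1$ above $J$, and satisfies

$$F(y(t))=\frac1{y(t+1)-y(t-1)}\int_{y(t-1)}^{y(t+1)}F(r)\,dr\qquad(0\le t\le s).\tag{7}$$

Let $\mu$ be the Stieltjes measure of $F$. It is a probability measure on $J$. Equation (7) is the single-level optimality condition of [1, Theorem 1], imposed on all the sequences $\boldsymbol\ell(u)$ at once.

### A.4 Global optimality

Let $\Phi(x)=\int_0^xF$. Integration by parts gives

$$\Psi(\boldsymbol\ell)=\sum_{j=0}^s\int_{\ell_j}^{\ell_{j+1}}(2r-\ell_j-\ell_{j+1})F(r)\,dr=\text{const}+\sum_{j=0}^s\big(\ell_{j+1}\Phi(\ell_j)-\ell_j\Phi(\ell_{j+1})\big).$$

Let $\mathbf x(\lambda)$ be a path in $\mathcal L$ with nondecreasing Lipschitz coordinates. Then $\Psi(\mathbf x(\lambda))$ is Lipschitz, and $(\Phi\circ x_j)'=F(x_j)x_j'$ almost everywhere. Hence, almost everywhere,

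$$\frac{d}{d\lambda}\Psi(\mathbf x)=\sum_{j=1}^sx_j'\int_{x_{j-1}}^{x_{j+1}}\big(F(x_j)-F(r)\big)\,dr.\tag{8}$$

Fix $u\in(0,1)$ and $\boldsymbol\ell\in\mathcal L$. We show that $\Psi(\boldsymbol\ell)\ge\Psi(\boldsymbol\ell(u))$.

Replace each interior level by its nearest point in $J$. For any $r\in J$, this can only move the endpoints of its cell toward $r$, so $\Psi$ does not increase. We may therefore assume $\ell_j=y(t_j)$ with $t_j\in[0,s]$, for $1\le j\le s$. In both paths below, $x_0=0$ and $x_{s+1}=1$.

*First path.* For $\lambda\in[u,s]$ and $1\le j\le s$, let

$$x_j(\lambda)=\min\{\ell_j,\,y(j-1+\lambda)\}=y(\min\{t_j,\,j-1+\lambda\}).$$

This is a nondecreasing Lipschitz path in $\mathcal L$. It starts at the coordinatewise minimum $\tilde{\boldsymbol\ell}$ of $\boldsymbol\ell$ and $\boldsymbol\ell(u)$, and ends at $\boldsymbol\ell$. Since $\lambda>0$, we have $x_k\le y(k-1+\lambda)$ for all $0\le k\le s+1$.

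Where $x_j'>0$, we have $x_j=y(t)$ with $t=j-1+\lambda\in[0,s]$, and $x_{j\pm1}\le y(t\pm1)$. By (7), the mean of $F$ over $[x_{j-1},x_{j+1}]$ is then at most $F(x_j)$. A degenerate interval contributes zero. Every term of (8) is nonnegative, so $\Psi(\tilde{\boldsymbol\ell})\le\Psi(\boldsymbol\ell)$.

*Second path.* For $\lambda\in[1-s,u]$ and $1\le j\le s$, let

$$x_j(\lambda)=\max\{\tilde\ell_j,\,y(j-1+\lambda)\}.$$

Since $\tilde\ell_j\in J$, this path is also nondecreasing and Lipschitz. It runs from $\tilde{\boldsymbol\ell}$ to $\boldsymbol\ell(u)$. Since $\lambda<1$, we have $x_k\ge y(k-1+\lambda)$ for all $0\le k\le s+1$. The same comparison now makes every term of (8) nonpositive. Thus $\Psi(\boldsymbol\ell(u))\le\Psi(\tilde{\boldsymbol\ell})$.

Every $\boldsymbol\ell(u)$ is therefore a global minimizer. Averaging over $u$ and using (a) on $J$ gives

$$\min\Psi=\int V_{\pi_\gamma}\,d\mu=\epsilon\int(\gamma^{-2}+r^2)\,d\mu .$$

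For any $\pi$, we have $\int V_\pi\,d\mu\ge\min\Psi$, so $e_\gamma(\pi)\ge\epsilon$. By (a), equality holds for $\pi_\gamma$. ∎

## B Proof of Proposition 1 (size of the bound)

Keep the notation $\epsilon,\kappa,p$ of Appendix A. Put $m=s+1$, and define $\varphi>0$ by $\sinh(\varphi)/\varphi=\kappa$.

For every $c$, the process $\kappa^{-n}\sinh(\varphi(c+S_n))$ is a martingale. The walk started in $[0,s]$ exits into $[-1,0)\cup(s,s+1]$. Optional stopping therefore gives

$$\frac{\sinh(\varphi t)}{\sinh(m\varphi)}\le y(t)\le\frac{\sinh(\varphi(t+1))}{\sinh(m\varphi)}\qquad(0\le t\le s).$$

Insert the lower bound in $2\kappa p=\int_0^1y$, and use the upper bound at $t=0$. This yields

$$\frac{\tanh(\varphi/2)}{2\sinh(m\varphi)}\le p\le\frac{\sinh\varphi}{\sinh(m\varphi)}.$$

By (4), $\gamma p=\sqrt{1-\varphi/\sinh\varphi}$. This quantity, $\tanh(\varphi/2)$ and $e^{-\varphi}\sinh\varphi$ are all within universal factors of $\min\{\varphi,1\}$. Hence

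$$c\,e^{-\varphi}\sinh(m\varphi)\le\gamma\le c'\sinh(m\varphi)$$

for universal $c,c'>0$. As $\gamma\to\infty$, it follows that $s\varphi-O(1)\le\ln\gamma\le m\varphi+O(1)$. Since $m\theta=\ln\gamma+O(1)$,

$$\theta-O(1/s)\le\varphi\le\theta+\theta/s+O(1/s).\tag{9}$$

**Part (c).** Here $s\to\infty$ and $s\theta\to\infty$, so (9) gives $|\varphi-\theta|=o(\min\{1,\theta\})$. The logarithmic derivative of $\sinh(x)/x-1$ is $O(1+1/x)$. Therefore $\epsilon=\sinh(\varphi)/\varphi-1\sim\sinh(\theta)/\theta-1$.

In parts (a) and (b), $\theta\to\infty$. By (9), $\kappa\to\infty$, so $\epsilon\sim\kappa$ and $\gamma p\to1$.

**Part (a).** An exit to the right from $0$ takes at least $m$ steps. It takes exactly $m$ steps if and only if $S_m>s$, which has probability $2^{-m}/m!$. Thus $\kappa^mp\to2^{-m}/m!$, and (a) follows.

**Part (b).** For $k\ge1$, write $n=s+k$. If $\xi_i$ are the steps, then $S_n>s$ means $\sum_{i\le n}(1-\xi_i)<k$. By the volume of a simplex, this has probability at most $2^{-n}k^n/n!$. Hence

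$$p\le\sum_{k\ge1}\Big(\frac{ek}{2\kappa n}\Big)^n.$$

Since $\sum_k1/(2k^2)<1$, the $k$th term is at least $p/(2k^2)$ for some $k$. Also $(2k^2)^{1/n}\to1$ uniformly in $k$. Therefore

$$2\kappa\le(1+o(1))\sup_{k\ge1}\frac{ek}{n}\gamma^{1/n}.$$

Conversely, fix $k$. The event that the first $n$ steps are positive and $S_n>s$ has probability at least $2^{-n}\big(k^n-n(k-1)^n\big)/n!$. On this event the walk exits to the right by time $n$. Stirling's formula gives

$$2\kappa\ge(1-o(1))\frac{ek}n\gamma^{1/n}.$$

Uniformly in $k$,

$$\frac{ek}n\gamma^{1/n}=(1+o(1))\frac{e^{\theta+1}}s\,b_k,\qquad b_k=\frac{ks}n\,e^{-\theta(k-1)/n}.$$

We have $b_1\to1$, and $b_k\to ke^{-(k-1)\rho}$ for each fixed $k\ge2$. For general $k$, put $z=(k-1)s/n\ge\min\{k-1,s\}/3$. Then $b_k\le(1+z)e^{-z\theta/s}$. This is uniformly small when $k$ and $s$ are large, because $\theta/s$ is bounded away from zero. Thus $\sup_kb_k\to\Lambda(\rho)$, proving (b). ∎

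**Two consequences.** Let $C_s$ denote either $A_s$ or $H_s$. For fixed $s$, part (a) and (6) show that $C_s(\gamma)$ is asymptotic to a positive constant times $\gamma^{1/(s+1)}$. Also,

$$C_s(K\gamma)\sim C_s(\gamma)\quad\text{for each fixed }K>0,\text{ as }s,\gamma\to\infty.\tag{10}$$

Indeed, replacing $\gamma$ by $K\gamma$ changes $\theta$ by $O(1/s)=o(\min\{1,\theta\})$. For $H_s$, (10) follows from (6). For $A_s$, pass to a subsequence on which $\theta/s$ converges in $[0,\infty]$, and apply (b) or (c).

## C Proof of Theorem 2 (variance bound)

We treat adaptive and fixed levels together. In the adaptive case, let $\mathcal P$ be the set of all distributions on $\mathcal L$, and let $C_s=A_s$. In the fixed case, let $\mathcal P$ be the set of point masses, and let $C_s=H_s$. By (2), the quantity to be determined is $\epsilon_*=\min_{\pi\in\mathcal P}\epsilon_q(\pi)$. By Theorem 1 and (6),

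$$\min_{\pi\in\mathcal P}e_\gamma(\pi)=C_s(\gamma).\tag{11}$$

### C.1 From vectors to one coordinate

**Lemma 1.** *Let $\epsilon=\epsilon_q(\pi)$ and $0<r\le1$.*

1. *If $r>d^{-1/q}$, then $V_\pi(r)\le\epsilon\,(1+1/\lfloor1/r\rfloor)\,r^2$.*
2. *If $r\le d^{-1/q}$ and $q\ge2$, then $V_\pi(r)\le\epsilon\,(r^2+1/(d-1))$.*
3. *If $r\le d^{-1/q}$ and $q<2$, then $V_\pi(r)\le\epsilon r^2+D^{-2}\min\{9\epsilon/2,\,(1+\epsilon)/4\}$.*

*Proof.* We apply the definition of $\epsilon_q(\pi)$ to particular vectors of unit $L^q$ norm.

For item 1, take $k=\lfloor r^{-q}\rfloor<d$ coordinates equal to $r$, one coordinate equal to $(1-kr^q)^{1/q}\le r$, and zeros elsewhere. Then $kV_\pi(r)\le\epsilon(k+1)r^2$, and $k\ge\lfloor1/r\rfloor$.

For item 2, take $d-1$ coordinates equal to $r$, and complete the vector with one coordinate in $[0,1]$.

For item 3, take $n=\lfloor d/2\rfloor$ coordinates equal to $r$, and make the other $d-n$ coordinates equal to each other. The squares of the latter sum to at most $(d-n)^{1-2/q}$, and

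$$\frac{(d-n)^{1-2/q}}n\le\frac{d^2}{n(d-n)}\,D^{-2}\le\frac92D^{-2}.$$

This gives the first bound. For the second, the constant vector gives $V_\pi(1/D)\le\epsilon/D^2$. Since $r^2+V_\pi(r)$ is convex and vanishes at $0$,

$$r^2+V_\pi(r)\le(1+\epsilon)\frac rD\le(1+\epsilon)\Big(r^2+\frac1{4D^2}\Big).\qquad∎$$

In particular, for all $q$ and $0<r\le1$,

$$V_\pi(r)\le\epsilon_q(\pi)\Big(\Big(1+\frac1{\lfloor1/r\rfloor}\Big)r^2+\frac9{2D^2}\Big).\tag{12}$$

### C.2 Parts (a) and (b)

Let $q=\infty$ and $\gamma=\sqrt{d-1}$. Some normalized coordinate equals $1$, say $r_1$, and $V_\pi(1)=0$. Hence

$$\sum_iV_\pi(r_i)\le e_\gamma(\pi)\sum_{i\ge2}\Big(\frac1{d-1}+r_i^2\Big)=e_\gamma(\pi)\|\mathbf r\|_2^2.$$

Together with item 2 of Lemma 1, this shows that $\epsilon_\infty(\pi)=e_\gamma(\pi)$. By (11), $\epsilon_*=C_s(\gamma)$, and Theorem 1(a) gives the stated bound for $\boldsymbol\ell(U)$.

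For the extremal distribution, take $\mathbf v=(1,r_2,\dots,r_d)$ with $r_2,\dots,r_d$ drawn independently from $\mu$. By Theorem 1(b), every $\boldsymbol\ell$ has expected variance

$$(d-1)\Psi(\boldsymbol\ell)\ge A_s(\gamma)\big(1+(d-1)\mathbb E r_2^2\big)=A_s(\gamma)\,\mathbb E\|\mathbf v\|_2^2.$$

This proves (a).

For general $q$, the condition $\|\mathbf r\|_q=1$ implies $d\le D^2\|\mathbf r\|_2^2$. Summing the scalar bound over the coordinates gives

$$\epsilon_q(\pi)\le(1+D^2/\gamma^2)\,e_\gamma(\pi).$$

Thus $\epsilon_*\le C_s^*(D)$. Conversely, (12) gives $e_{2D/3}(\pi)\le2\epsilon_q(\pi)$, so

$$C_s^*(D)\le\tfrac{13}4\,C_s(2D/3)\le\tfrac{13}2\,\epsilon_*.\tag{13}$$

This proves (b).

For (c), a subsequence argument reduces uniformity in $s$ to two cases: $s\to\infty$, and $s$ fixed.

### C.3 Part (c) when $s\to\infty$

Fix an integer $K\ge1$, and let $\pi\in\mathcal P$ attain $\epsilon_*$. Replace each sequence $\boldsymbol\ell$ by $\hat\ell_j=\min\{K\ell_j,1\}$, and call the resulting law $\hat\pi\in\mathcal P$. For $x\in[0,1]$, we have $\sigma^2_{\hat{\boldsymbol\ell}}(x)\le K^2\sigma^2_{\boldsymbol\ell}(x/K)$. By (12),

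$$V_{\hat\pi}(x)\le(1+1/K)\,\epsilon_*\,\big(x^2+9K^2/D^2\big).$$

Using (11) and part (b), we obtain

$$\frac{C_s(D/(3K))}{1+1/K}\le\epsilon_*\le C_s^*(D)\le(1+K^{-2})\,C_s(KD).$$

Apply (10), and then let $K\to\infty$. Each of $\epsilon_*$, $C_s^*(D)$ and $C_s(2D)$ is asymptotic to $C_s(D)$, as required.

### C.4 Part (c) when $s$ is fixed

By (13), $\epsilon_*\to\infty$. Let $\pi\in\mathcal P$ attain $\epsilon_*$. For $r\ge1/(2\sqrt{\epsilon_*})$, we have $V_\pi(r)\le1/4\le\epsilon_*r^2$. Using item 1 of Lemma 1 for smaller $r$, we get

$$V_\pi(r)\le(1+o(1))\,\epsilon_*r^2\quad\text{uniformly for }r>d^{-1/q}.\tag{14}$$

**The case $q>2$.** The case $q=\infty$ follows from (a), so assume $q<\infty$. By (14) and item 2 of Lemma 1,

$$C_s(D)\le e_D(\pi)\le(1+o(1))\epsilon_*.$$

For the upper bound, let $\pi'\in\mathcal P$ attain $C=C_s(D)$ in (11). Fix $\eta\in(0,1)$. Given $\mathbf r$ with $\|\mathbf r\|_q=1$, put $a=\sum_{r_i\le\eta}r_i^2$ and $b=\sum_{r_i>\eta}r_i^2$. Then $1\le\eta^{q-2}a+b$. Use the scalar bound on the small coordinates and $V_{\pi'}\le1/4$ on the large ones:

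$$\sum_iV_{\pi'}(r_i)\le C(1+a)+\frac b{4\eta^2}\le\Big(C(1+\eta^{q-2})+\frac1{4\eta^2}\Big)(a+b).$$

Let $d\to\infty$ and then $\eta\to0$. This gives $\epsilon_*\le(1+o(1))C$.

**The case $q=2$.** Part (b) gives the upper bound. For the lower bound, fix $\eta\in(0,1)$, and put $n=d-1$ and $z_0=(1-\eta^2)/n$. For $z\ge0$, define

$$g(z)=\sup\big\{\mathbb E\,V_\pi(\sqrt Z):\ 0\le Z\le\eta^2,\ \mathbb EZ\le z\big\}.$$

This function is concave and nondecreasing, with $g(0)=0$.

Let $Z$ be admissible for $z_0$, with quantile function $\psi$. Put $Z_i=\psi((i-U)/n)$ for $1\le i\le n$, where $U$ is uniform on $(0,1)$. For $i<n$, we have $Z_i\le n\int_{i/n}^{(i+1)/n}\psi$. Thus

$$\sum_{i=1}^nZ_i\le n\,\mathbb EZ+\eta^2\le1.$$

One more coordinate completes $(\sqrt{Z_1},\dots,\sqrt{Z_n})$ to a unit vector, so $\sum_iV_\pi(\sqrt{Z_i})\le\epsilon_*$. Averaging over $U$ gives $n\,\mathbb EV_\pi(\sqrt Z)\le\epsilon_*$. Hence $ng(z_0)\le\epsilon_*$.

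Let $\alpha+\beta z$ be a supporting line of $g$ at $z_0$. Then $\alpha,\beta\ge0$ and $n\alpha+(1-\eta^2)\beta\le\epsilon_*$. Also, $V_\pi(r)\le\alpha+\beta r^2$ for $r\le\eta$.

Put $\alpha'=\alpha+1/d$ and $\beta'=\beta+1/(4\eta^2)$. Then $V_\pi(r)\le\alpha'+\beta'r^2$ on all of $[0,1]$. Taking $\gamma^2=\beta'/\alpha'$ in (11) gives

$$C_s^*(D)\le d\alpha'+\beta'\le\frac{d\,\epsilon_*}{(d-1)(1-\eta^2)}+1+\frac1{4\eta^2}.$$

Letting $d\to\infty$ and then $\eta\to0$ proves the lower bound.

**The case $q<2$.** Put $C=C_s(2D)$. By (14) and item 3 of Lemma 1,

$$C\le e_{2D}(\pi)\le(1+o(1))\epsilon_*.$$

For the upper bound, fix $\delta\in(0,1)$ and $K\ge1$. We claim that, for large $d$, there are $\pi'\in\mathcal P$ and $C'=(1+o(1))C/(1-\delta)$ such that

$$e_{2D}(\pi')\le C',\qquad\mathbb E_{\pi'}\ell_1\le C'/D,\qquad\ell_1\ge K/D\ \text{ almost surely}.\tag{15}$$

In the fixed case, use the levels of (6) with $\gamma=2D$. They satisfy $D\ell_1=\sinh(\theta)/2\sim C\to\infty$.

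In the adaptive case, use $\boldsymbol\ell(U)$ with $\gamma=2D$, conditioned on $U>\delta$. Conditioning multiplies the expectation of a nonnegative quantity by at most $1/(1-\delta)$. Before conditioning, (3) and (4) give

$$\mathbb E\,\ell_1=2\kappa y(0)=\sqrt{C(1+C)}/D.$$

If its first $s$ steps all exceed $1-\delta/s$, the walk started at $\delta$ exits to the right by time $s$. Hence $\ell_1\ge y(\delta)\ge(\delta/(2s\kappa))^s$. Since $\kappa=O(D^{1/(s+1)})$, we have $Dy(\delta)\to\infty$. This proves (15).

Put $x=Dr$. For $x\le K$, we have $r\le\ell_1$ and so $\sigma^2_{\boldsymbol\ell}(r)\le\ell_1r$. By (15), $D^2V_{\pi'}(r)/C'$ is therefore at most $x$ for $x\le K$, and at most $x^2+1/4$ for $x>K$. In both ranges,

$$\frac{D^2V_{\pi'}(r)}{C'}\le(1+K^{q-2})x^2+\frac{1-x^q}q.\tag{16}$$

For $x>K$, this follows from $x^q\le K^{q-2}x^2$. For $x\le K$, the weighted AM–GM inequality $x^q\le(2-q)x+(q-1)x^2$ gives

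$$x^2-x+\frac{1-x^q}q\ge\frac{(x-1)^2}q\ge0.$$

If $\|\mathbf r\|_q=1$, then $\sum_i(Dr_i)^q=d$. The last terms of (16) thus cancel when summed over the coordinates, and $\epsilon_q(\pi')\le(1+K^{q-2})C'$. Let $d\to\infty$, and then $K\to\infty$ and $\delta\to0$. ∎

## D Proof of Theorem 3 (gain over the best fixed levels)

**Part (a).** By Theorem 2(a), it suffices to compare $A_s(\gamma)$ with $H_s(\gamma)$. Clearly $A_s\le H_s$.

For $s=1$, equation (3) gives $y(t)=y(0)+t/(2\kappa)$ on $[0,1]$, and then $y(0)=1/(4\kappa(2\kappa-1))$. Equation (4) becomes

$$16\epsilon(1+\epsilon)(1+2\epsilon)^2=\gamma^2.$$

Its solution is $\epsilon=\sinh^2(\theta/2)$ with $\sinh2\theta=\gamma$. Thus $A_1=H_1$.

Let $s\ge2$, and suppose that $A_s(\gamma)=H_s(\gamma)$. For the levels of (6), the function $H_s(\gamma)(\gamma^{-2}+r^2)-\sigma^2_{\boldsymbol\ell}(r)$ is nonnegative and has finitely many zeros, by (5). Its integral against $\mu$ is at most $0$, by Theorem 1(b). So $\mu$ has finite support, and the function $F$ of Appendix A takes finitely many values.

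On the other hand, $F>0$ on $J$. Indeed, if $F(y(t))=0$, then (7) forces $F=0$ on $[0,y(t+1))$. Repeating this with $t$ increased in steps of $1/2$ gives $F=0$ on $[0,1)$. This is impossible, since $F=1$ above $y(s)<1$.

For $0<t<1$, (7) reads $F(y(t))=\Phi(x)/x$ with $x=y(t+1)$. Because $s\ge2$, $x$ is strictly increasing in $t$. Since $F=0$ below $y(0)$, we have $xF(x)-\Phi(x)\ge y(0)F(x)>0$, so $\Phi(x)/x$ is strictly increasing. Thus $F$ takes infinitely many values, a contradiction.

**Part (b).** It suffices to consider sequences in the three regimes of Proposition 1, with $\gamma=D$.

If $s$ is fixed, Theorem 2(b) and (13) show that both $\epsilon^{\rm ad}$ and $\epsilon^{\rm fix}$ are $\Theta(D^{1/(s+1)})$. Thus $\Gamma=\Theta(1)$.

If $s\to\infty$, Section C.3 gives $\Gamma\sim H_s(D)/A_s(D)$, and we have $\ln D\sim s\theta$. When $\theta/s\to0$,

$$\Gamma\sim\frac{\sinh^2(\theta/2)}{\sinh(\theta)/\theta-1}=\Theta(1+\theta)=o(\sqrt{\ln D}).$$

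This ratio tends to $3/2$ as $\theta\to0$. When $\theta/s\to\rho\in(0,\infty]$,

$$\Gamma\sim\frac s{2e\Lambda(\rho)},\qquad\frac\Gamma{\sqrt{\ln D}}\to\frac1{2e\sqrt\rho\,\Lambda(\rho)},$$

where the limit is $0$ for $\rho=\infty$. In each regime $\Gamma=\Theta(1+\min\{s,\theta\})$, and uniformity follows by passing to subsequences.

It remains to show that $\rho\Lambda(\rho)^2\ge\ln2$, with equality at $\rho=\ln2$. Equality holds because $\Lambda(\ln2)=1$. For the inequality, we use four ranges.

- For $\rho\le0.19$, the choice $k=\lceil1/\rho\rceil$ gives $\rho\Lambda^2\ge1/(e^2\rho)>0.71$.
- On $[0.19,0.4]$, the choice $k=3$ gives $\rho\Lambda^2\ge9\rho e^{-4\rho}$. This function is log-concave and exceeds $0.72$ at both endpoints.
- On $[0.4,\ln2]$, the choice $k=2$ gives $\rho\Lambda^2\ge4\rho e^{-2\rho}$. This function is log-concave, exceeds $0.71$ at $0.4$, and equals $\ln2$ at $\ln2$.
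- For $\rho\ge\ln2$, use $\Lambda\ge1$.

Finally, $s\sim\sqrt{\log_2D}$ gives $\theta/s\to\ln2$. ∎

## E Proof of Theorem 4 (nonsmooth convex optimization)

Condition on the past and on the levels drawn at iteration $t$. The decoded gradients are independent and unbiased. After averaging over the levels, each has second moment at most $(1+\epsilon_q(\pi))B$. Their average therefore has second moment at most $\hat B$.

With step size $\alpha$, convexity and nonexpansiveness of the projection give

$$\mathbb E\|\mathbf w_{t+1}-\mathbf w^*\|_2^2\le\mathbb E\|\mathbf w_t-\mathbf w^*\|_2^2-2\alpha\,\mathbb E\big[f(\mathbf w_t)-f(\mathbf w^*)\big]+\alpha^2\hat B.$$

Sum over $t$, apply Jensen's inequality, and substitute $\alpha=R/\sqrt{\hat BT}$ to obtain the rate.

Each signed normalized coordinate takes at most $2s+3$ values, which gives the message length. The statements about the choice of $\pi$ follow from (2) and Theorem 2(a). ∎
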